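# Sufficient Control of Complex Networks with Arbitrary Weights and Few Short Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Gao, Li and Xiao showed that a minimum-cost flow gives the largest number of nodes that $M$ controllers can control. Their theorem requires generic link weights. We extend it to networks in which the nodal rates, and the nonzero weights on a set $F$ of links, are prescribed arbitrarily. The set $F$ may contain every link. Suppose that $F$, with directions ignored, has no cycle of length at most $4k$. We prove that one flow computation per distinct rate and per value of $M$ then determines the number of controllers needed for any given number of nodes, up to an additive $\lceil N/(k+1)\rceil$. Here $N$ is the number of nodes and the input gains are real; binary gains cost at most $\lceil\log_2N\rceil$ more. The coefficient $1/(k+1)$ is optimal for $k=1,2$, and within a factor of two for all $k$. On sparse directed Erdős–Rényi networks the error is $O(N/\log N)$ with high probability, simultaneously for all nonzero weights. The main tool is a rank bound for matrices whose nonzero pattern has no short cycle.

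## 1. Introduction

Structural controllability [2] allows the control of a linear network to be studied through its graph alone. Maximum matching gives the number of controllers needed for the whole network [3], and covers by paths and cycles give the dimension of the controllable subspace [4, 5]. Li et al. [1] introduced *sufficient controllability*, in which any $T$ of the $N$ nodes may be selected for control. Their main theorem identifies the maximum number of nodes controllable by $M$ controllers with the optimum of a minimum-cost flow problem.

These results hold for almost all weights. Unit weights, signs and repeated components can all be exceptional. For example, one controller generically suffices for $N/3$ disjoint directed triangles, but $N/3$ controllers are needed when all weights are equal. We ask how far the true number of controllers can be from the flow value.

Three lines of earlier work are relevant. First, for known weights, eigenvalue multiplicities determine the number of controllers for full control [6]. Repeated nodal rates were studied in [7], and mixed matrix theory handles fixed and free entries together [8]. With fixed link weights, these methods compute with the numerical values and give no bound in terms of the graph. Second, strong structural controllability covers all nonzero weights by means of zero forcing and distances [9, 10]. Its triangular certificates can fall far short of the true rank (Remark 2). Third, the asymptotic rank of sparse random matrices is known under broad conditions [11, 12], but not for weights chosen adversarially after the graph is drawn. We know of no earlier bound of the kind proved here, even for $T=N$.

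The contributions are the following.

- We extend the flow theorem of [1] to arbitrary nodal rates and arbitrary nonzero weights on any link set without undirected cycles of length at most $4k$. At most $\lceil N/(k+1)\rceil$ extra controllers with real gains are needed (Theorem 1). No bound on the degrees or weights is assumed.
- We prove that a complex matrix whose bipartite graph has no cycle of length at most $4k$ has rank at least $k/(k+1)$ times its matching number (Theorem 2).
- We show that the error coefficient is optimal for $k=1,2$, and within a factor of two for all $k$ (Theorem 3).
- For networks with zero rates and no such cycles, we select driver nodes without knowing the weights. This uses $O(N/\sqrt k)$ extra drivers and loses $O(N/\sqrt k)$ controlled nodes (Theorem 4).

Section 2 collects classical tools. Section 3 gives the main theorem and its consequences. Section 4 treats the selection of driver nodes, and Section 5 concludes. The two longer proofs are in the appendices.

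## 2. Algebraic and Graph-Theoretic Preliminaries

### 2.1. Controllable Nodes

Consider the system
$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t),\qquad A\in\mathbb R^{N\times N},\quad B\in\mathbb R^{N\times M}.$$
A node set can be driven to any state exactly when its rows in $[B,AB,\dots,A^{N-1}B]$ are independent. The largest number of nodes controllable by $M$ controllers is therefore
$$R_A(M)=\max_B\ \operatorname{rank}[B,AB,\dots,A^{N-1}B].$$
Almost every $B$ attains the maximum. Let $\chi_r(z)$ be the monic greatest common divisor of the minors of $zI-A$ of size $r$, with $\chi_r=1$ for $r\le0$. The next fact is classical.

**Lemma 1.** *Over any field, $R_A(M)=N-\deg\chi_{N-M}$.*

*Proof.* The $M$ largest blocks of the rational canonical form have total size $N-\deg\chi_{N-M}$. Taking their generators as the columns of $B$ gives one inequality.

Conversely, $[zI-A,B]$ presents the quotient of the state space by the controllable subspace. The dimension of this quotient is the degree of the greatest common divisor of the maximal minors. By Laplace expansion, $\chi_{N-M}$ divides each of them. ∎

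### 2.2. Matchings

The *graph of a matrix* is the bipartite graph on its rows and columns, with one edge for each nonzero entry.

**Lemma 2** (Egerváry; see [13, Ch. 17])**.** *In a bipartite graph with integer edge weights $w_{ij}$, let $\mathcal M$ be a matching of maximum weight. There are integers $\alpha_i,\beta_j\ge0$, vanishing at unmatched vertices, such that $\alpha_i+\beta_j\ge w_{ij}$ on all edges, with equality on $\mathcal M$.*

## 3. Sufficient Controllability with Prescribed Weights

### 3.1. Problem Formulation

Let $D(V,E)$ be a directed network with $N$ nodes. A link $(u,v)$ contributes to the entry $a_{vu}$. We write
$$A=\Delta+A_F+A_{\rm free}.$$

- The matrix $\Delta=\operatorname{diag}(d_v)$ holds prescribed real *nodal rates*, which may vanish or coincide.
- The matrix $A_F$ holds prescribed nonzero real weights on a set $F\subseteq E$ of *fixed links*. This set has no self-loops, since a prescribed self-loop is a rate.
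- The matrix $A_{\rm free}$ holds independent parameters on the *free links* $E\setminus F$.

Let $N_F\le N$ be the number of nodes incident with $F$. A *circuit* is a cycle obtained when link directions are ignored. Two opposite links form a circuit of length two. Paths and cycles of the network are always directed.

For $1\le T\le N$, the sufficient controllability problem asks for
$$M_A(T)=\min\{M\ge1:R_A(M)\ge T\}.$$

### 3.2. Reduction to Minimum-Cost Flows

For $\lambda\in\mathbb C$, let $V_\lambda=\{v:d_v=\lambda\}$. An *$M$-cover* is a vertex-disjoint family of at most $M$ paths and any number of cycles. A single node counts as a path. Let $\Phi_\lambda(M)$ be the largest number of nodes of $V_\lambda$ in an $M$-cover, and put
$$\Phi(M)=\sum_\lambda\Phi_\lambda(M),\qquad M_0(T)=\min\{M\ge1:\Phi(M)\ge T\}.$$

For $M\le N$, an optimal cover may be taken to have exactly $M$ paths: split a path, open a cycle, or add an uncovered node. Thus $-\Phi_\lambda(M)$ is the minimum cost in the node-split flow network of [1], when only the inner edges of $V_\lambda$ have cost $-1$. Neither $\Phi$ nor $M_0$ depends on the link weights.

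**Theorem 1.** *Let $k\ge1$ be an integer, and suppose that $F$ has no circuit of length at most $4k$. Put $c=\lceil N_F/(k+1)\rceil$, or $c=0$ if $F$ has no circuit at all. For all rates, all nonzero weights on $F$, and almost all weights on the free links,*
$$R_A(M)\le\Phi(M)\le R_A(M+c)\qquad(M\ge1),\tag{1}$$
*and consequently*
$$M_0(T)\le M_A(T)\le M_0(T)+c\qquad(1\le T\le N).\tag{2}$$
*The left inequalities hold for all weights, with no condition on $F$. If $B$ is restricted to entries in $\{0,1\}$, then (1) and (2) hold with $c+\lceil\log_2N\rceil$ in place of $c$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For $F=\emptyset$ and $\Delta=0$, (1) is the formula in Theorem 1 of [1], where the binary wiring along the cover already attains the value. For $F=E$, no genericity remains. The case $c=0$ needs only standard determinant arguments. The substance of the theorem is the case in which $F$ has circuits.

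Short circuits can be paid for separately. Let $\tau_k$ be the least number of links whose deletion destroys all circuits of length at most $4k$.

**Corollary 1.** *In any network whose self-loops are counted as rates, for all nonzero link weights, all $T$ and all $k\ge1$,*
$$0\le M_A(T)-M_0(T)\le\tau_k+\Big\lceil\frac N{k+1}\Big\rceil .$$

*Proof.* Declare those $\tau_k$ links free and the others fixed. Theorem 1 gives a matrix $A'$, differing from $A$ only on those links, and an input matrix $B'$. The latter has at most $M_0(T)+\lceil N/(k+1)\rceil$ columns, and $(A',B')$ has controllable dimension at least $T$.

Form $B$ by appending to $B'$ the unit vectors of the heads of those links. The controllable subspace of $(A,B)$ contains the range of $A-A'$, so it is $A'$-invariant. Hence it contains the controllable subspace of $(A',B')$. ∎

### 3.3. A Rank Bound

Theorem 1 rests on the following result.

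**Theorem 2.** *Let $Q$ be a complex matrix whose graph has no cycle of length at most $4k$ and has a matching with $n$ edges. Then*
$$\operatorname{rank}Q\ge\frac k{k+1}\,n.$$

*Proof.* See Appendix A. ∎

The idea of rescaling a matrix and then bounding its rank through a Frobenius norm comes from the theory of design matrices [14, 15]. That method, with doubly stochastic scaling, gives the case $k=1$. For larger $k$ we use a scaling obtained from the cavity equations for matchings [16], familiar from the Bethe permanent [17]. Under this scaling, the coefficients along long walks telescope.

**Remark 2.** Zero forcing certifies rank through a triangular submatrix with nonzero diagonal [9]. Suppose that the graph of an $n\times n$ matrix is a $d$-regular bipartite Ramanujan graph. The expander mixing lemma, applied to the zero corner, bounds the size of such a submatrix by $4n/\sqrt d+1$. The Ramanujan graphs of [18] have girth tending to infinity, so on them Theorem 2 gives rank $(1-o(1))n$.

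### 3.4. Sharpness

**Theorem 3.** *For each $k\ge1$ there are arbitrarily large networks with zero rates, weights $\pm1$ and no circuit of length at most $4k$, for which*
$$M_0(N)=1,\qquad M_A(N)\ge\frac N{2k+1}.$$
*For $k\in\{1,2\}$ and any prime power $q$, there are such networks with unit weights, $M_0(N)=1$ and*
$$M_A(N)\ge\frac q{q+1}\cdot\frac N{k+1}.$$

*Proof.* Let $Q$ be an $n\times n$ matrix of nullity $h$ whose graph has a perfect matching and girth greater than $4k$. Take a $2n$-regular graph $\Gamma$ of girth greater than $4k$ [19], with an Eulerian orientation. The nodes of the network are the arcs of $\Gamma$. At each vertex of $\Gamma$, link the $j$th incoming arc to the $i$th outgoing arc with weight $Q_{ij}$ whenever $Q_{ij}\ne0$.

If all links of a circuit belong to one vertex of $\Gamma$, the circuit is a cycle in the graph of $Q$. Otherwise, the nodes at which that vertex changes form a closed trail in $\Gamma$. In both cases the circuit has length greater than $4k$.

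After separate row and column permutations, $A$ is a direct sum of copies of $Q$. The perfect matchings give a cycle cover, so $M_0(N)=1$. Full control requires $\operatorname{rank}[A,B]=N$, so $M_A(N)\ge Nh/n$.

For the first claim, let $Q$ be the identity minus a cyclic shift of size $2k+1$. Its graph is a cycle of length $4k+2$, and $h=1$.

For the second, use the incidence matrix of a generalized quadrangle or hexagon of order $(q,q)$. Its graph is regular, of girth $8$ or $12$ respectively. Its nullity is the multiplicity of the eigenvalue $-(q+1)$ of the collinearity graph. By [20, §6.5],
$$(n,h)=\Big((q+1)(q^2+1),\ \tfrac{q(q^2+1)}2\Big)\quad\text{or}\quad\Big((q+1)(q^4+q^2+1),\ \tfrac{q(q^4+q^2+1)}3\Big).\qquad∎$$

### 3.5. ER and BA Networks

The simulations in [1] use Erdős–Rényi (ER) and Barabási–Albert (BA) networks. On these models the flow value is asymptotically correct for every weighting. Let $\operatorname{err}(D)$ be the maximum of $M_A(T)-M_0(T)$ over all $T$, all rates and all nonzero weights.

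**Corollary 2.** *If each ordered pair of distinct nodes is linked independently with probability $\mu/N$, with $\mu$ fixed, then $\operatorname{err}(D)=O(N/\log N)$ with probability tending to one. For a BA network with a fixed number of links per new node, each given one arbitrary direction, $\operatorname{err}(D)/N\to0$ in probability.*

*Proof.* In the ER network, the expected number of circuits of length $j$ is at most $(2\mu)^j$. Take $k=\lfloor\frac18\log_{2\mu+2}N\rfloor$. Then $\mathbb E\tau_k\le2\sqrt N$, and we apply Markov's inequality and Corollary 1.

The BA network converges locally to a tree [21]. For fixed $k$, only $o(N)$ nodes therefore lie on circuits of length at most $4k$, in probability. Deleting the links that these nodes brought on arrival shows that $\tau_k=o(N)$. Apply Corollary 1 and let $k\to\infty$. ∎

## 4. Selecting Driver Nodes without Knowing the Weights

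In Theorem 1 a controller may act on many nodes. At the price of a larger error, one can fix single-node controllers in advance. We cut the cover into short paths, as in the EDCP heuristic of [1].

**Theorem 4.** *Suppose that $\Delta=0$ and that the network has no self-loop and no circuit of length at most $4k$. Let $S$ be the node set of a family of disjoint paths, each with at most $\ell$ nodes. Attach a separate controller to the first node of each path. For all nonzero weights, some subset of $S$ with at least $|S|-\ell N/(k+1)$ nodes is controllable.*

*Proof.* Let $X$ be the set of first nodes. A dependence among the $S$-rows of $[B,\dots,A^{\ell-1}B]$ is a row vector $y_0$ supported on $S$ such that $y_i=y_0A^i$ vanishes on $X$ for $0\le i<\ell$. Such vectors correspond to solutions of the equations
$$(i,u):\qquad y_{i+1}(u)=\sum_v y_i(v)a_{vu},\qquad 0\le i\le\ell-2,\quad u\in V.$$
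The unknowns are $y_0(v)$ for $v\in S\setminus X$, and $y_i(v)$ for $v\notin X$ and $1\le i<\ell$. All other entries are zero.

Map $y_i(v)$ to row $v$ of $zI-A$, and equation $(i,u)$ to column $u$. This graph map is injective on each neighbourhood, so it sends cycles to closed non-backtracking walks. By Lemma 4 in Appendix B, the graph of the linear system has no cycle of length at most $4k$.

For $v\in S$, let $h(v)$ count the nodes after $v$ on its path. If $v\in S\setminus X$ and $i\le h(v)$, match $y_i(v)$ to $(i,v^-)$, where $v^-$ precedes $v$. Match every other unknown $y_i(v)$ to $(i-1,v)$. The first rule uses only equations $(i,u)$ with $u\in S$ and $i<h(u)$, and the second uses none of these.

Thus all the unknowns, at most $\ell N$ in number, are matched. By Theorem 2, the solution space has dimension at most $\ell N/(k+1)$. ∎

An optimal $M$-cover has at most $N/(4k)$ cycles. Open them, and cut all paths into pieces of at most $\ell=\lceil\sqrt k\rceil$ nodes. This selects $M+O(N/\sqrt k)$ driver nodes from the graph alone. For every nonzero weighting, they control at least $\Phi(M)-O(N/\sqrt k)$ nodes of the cover. The controlled subset may depend on the weights.

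## 5. Conclusion

The flow formula of [1] remains accurate without generic weights when the fixed links have no short circuits. With real input gains, the worst relative error in the number of controllers, measured against $N$, is asymptotically between $1/(2k+1)$ and $1/(k+1)$. The upper value is exact for $k=1,2$. The exact constant for $k\ge3$ remains open, as does the question whether an error of order $T/k$ is possible when $T$ is much smaller than $N$.

## Appendix A. Proof of Theorem 2

Passing to a submatrix, assume that $Q$ is $n\times n$ and that its graph has a perfect matching $\mathcal M$. Write $q_e$ for the entry on edge $e$. We first rescale $Q$. We then construct a matrix of small Frobenius norm that fixes its kernel.

**Lemma 3.** *For every $\delta>0$, the rows and columns of $Q$ can be multiplied by positive numbers so that*
$$|q_e|^2=x_e(1-x_e),\qquad m_a+\sum_{e\ni a}x_e=1\tag{3}$$
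*for all edges $e$ and vertices $a$, where $x_e>0$, $m_a>0$, and $m_v\le\delta$ for every column $v$.*

*Proof.* Fix $\Lambda>1$ and put $w_e=\Lambda|q_e|^2$. For ordered pairs of adjacent vertices, consider the equations
$$g_{a\to b}=\Big(1+\sum_{b'\sim a,\ b'\ne b}w_{ab'}\,g_{b'\to a}\Big)^{-1}.$$
Brouwer's theorem gives a solution with values in $[0,1]$, and these values are necessarily positive. For $e=\{a,b\}$, define
$$m_a=\Big(1+\sum_{b'\sim a}w_{ab'}g_{b'\to a}\Big)^{-1},\qquad s_e=w_e\,g_{a\to b}\,g_{b\to a},\qquad x_e=\frac{s_e}{1+s_e}.$$
Then $m_a=g_{a\to b}/(1+s_e)$ and $x_e=m_aw_eg_{b\to a}$. These identities give the second equation in (3), and also
$$w_em_am_b=x_e(1-x_e).\tag{4}$$
Multiplying each row or column $a$ by $\Lambda^{1/4}m_a^{1/2}$ therefore gives the first equation in (3).

It remains to make the $m_v$ small. Let $y$ be the indicator of $\mathcal M$, so that $\sum_{e\ni a}(y_e-x_e)=m_a$. Take logarithms in (4), multiply by $y_e-x_e$, and sum:
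$$\begin{aligned}\sum_e(y_e-x_e)\log w_e={}&\Big[\sum_{e\in\mathcal M}\log x_e-\sum_{e\notin\mathcal M}x_e\log(1-x_e)\Big]+\sum_{e\in\mathcal M}(1-x_e)\log(1-x_e)\\&-\sum_ex_e\log x_e-\sum_am_a\log m_a .\end{aligned}$$
Let $e_v$ be the matching edge at column $v$. Every other edge $e$ at $v$ satisfies $1-x_e\ge x_{e_v}$, and these $x_e$ sum to at most one. Hence the bracket is nonpositive, column by column. The next sum is also nonpositive, and the last two terms together are at most $n^2+2n$.

The left side equals $(\sum_vm_v)\log\Lambda+O(1)$, where $v$ ranges over the columns and the $O(1)$ depends only on the original $Q$. Thus $\sum_vm_v\to0$ as $\Lambda\to\infty$. ∎

Scaling preserves rank, so assume (3). If $Qf=0$ and $e$ joins row $u$ to column $v$, then
$$f(v)=-\sum_{e'=\{u,v'\}\ne e}\frac{q_{e'}}{q_e}f(v').\tag{5}$$

For $1\le j\le k$, let $\gamma=(e_1,\dots,e_{2j})$ be a non-backtracking walk from a column $v$ to a column $v'$. Abbreviate $x_i=x_{e_i}$ and $q_i=q_{e_i}$, and put
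$$\kappa(\gamma)=(-1)^j\prod_{i=1}^j\frac{x_{2i-1}\,q_{2i}}{q_{2i-1}}\ \prod_{i=1}^{j-1}\frac1{1-x_{2i}}.$$
There is no cycle of length at most $4k$, so distinct non-backtracking walks of length at most $2k$ from $v$ have distinct endpoints. We may therefore define matrices indexed by the columns through
$$C_j(v,v')=\kappa(\gamma),\qquad Z_j(v,v')=\kappa(\gamma)\frac{m_{v'}}{1-x_{2j}},$$
with all other entries zero. Set $C_0=I$ and $Z_0=\operatorname{diag}(m_v)$. The matrices $C_0,\dots,C_k$ have disjoint supports.

For $f\in\ker Q$ and $0\le j<k$, we claim that
$$C_jf=Z_jf+C_{j+1}f.\tag{6}$$
For $j=0$, write $f(v)=m_vf(v)+\sum_{e\ni v}x_ef(v)$ and apply (5) to each term of the sum. For $j\ge1$, do the same at the end of each walk, starting from
$$f(v')=\frac{m_{v'}}{1-x_{2j}}f(v')+\sum_{e\ni v',\ e\ne e_{2j}}\frac{x_e}{1-x_{2j}}f(v').$$

Next, substituting $|q_i|^2=x_i(1-x_i)$ gives
$$|\kappa(\gamma)|^2=(1-x_{2j})\,p(\gamma),\qquad p(\gamma)=x_1\prod_{i=2}^{2j}\frac{x_i}{1-x_{i-1}}.$$
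By (3), the numbers $p(\gamma)$ sum to at most one over the walks with a given start and length. Also $m_{v'}\le1-x_{2j}$. Taking $\delta\le1$, we obtain
$$\|C_j\|_{\rm F}^2\le n,\qquad\|Z_j\|_{\rm F}^2\le n\delta\qquad(0\le j\le k).$$

By (6), the matrix
$$Y=\frac1{k+1}\sum_{j=0}^k\Big(C_j+\sum_{i<j}Z_i\Big)$$
fixes every vector of $\ker Q$. Applying it to an orthonormal basis of the kernel shows that $\dim\ker Q\le\|Y\|_{\rm F}^2$. Since the $C_j$ have disjoint supports,
$$\sqrt{\dim\ker Q}\le\sqrt{\frac n{k+1}}+k\sqrt{n\delta}.$$
Letting $\delta\to0$ proves the theorem. ∎

## Appendix B. Proof of Theorem 1

By Lemma 1, we must bound the multiplicity of each root of $\chi_r$. Write $\operatorname{ord}_\lambda$ for the order of vanishing at $\lambda$. The empty minor equals one.

**Lemma 4.** *If the graph of $zI-\Delta-A_F$ has a cycle of length $j$, then $F$ has a circuit of length at most $j$.*

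*Proof.* The diagonal edges form a matching. Contracting them turns the cycle into a nonempty closed trail in $F$, with directions ignored. Such a trail contains a circuit. ∎

The next lemma transfers Theorem 2 to orders of vanishing. Its rescaling by dual variables is the device used in combinatorial relaxation [8].

**Lemma 5.** *Let $P(z)$ be an $n\times n$ complex polynomial matrix whose graph has no cycle of length at most $4k$. Suppose that the entries of some perfect matching have total order $\omega$ at $\lambda$. For each integer $c\ge n/(k+1)$, some minor of $P$ of size at least $n-c$ has order at most $\omega$ at $\lambda$.*

*Proof.* We may assume $c<n$. Let $o_r$ be the least order at $\lambda$ of a minor of size $r$. By the Smith normal form,
$$o_r=\sigma_1+\dots+\sigma_r,\qquad 0\le\sigma_1\le\dots\le\sigma_n\le\infty .$$

Fix an integer $t\ge0$, and apply Lemma 2 to the weights $t-\operatorname{ord}_\lambda P_{ij}$. It gives $\alpha,\beta$ and a matching $\mathcal M$, with $\sum\alpha_i+\sum\beta_j\ge nt-\omega$. The matrix
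$$Q_{ij}=\big[(z-\lambda)^{\alpha_i+\beta_j-t}P_{ij}(z)\big]_{z=\lambda}$$
is well defined. Its graph contains $\mathcal M$ and is contained in the graph of $P$.

For each integer $s\ge1$, all rows with $\alpha_i\ge s$ are matched. By Theorem 2, their rank is at least $k/(k+1)$ times their number. Choose a row basis $I$ of $Q$ greedily, in nonincreasing order of $\alpha_i$. Summing over $s$ gives
$$\sum_{i\in I}\alpha_i\ge\frac k{k+1}\sum_i\alpha_i .$$
Choose a column basis $J$ in the same way for $\beta$.

A row basis and a column basis meet in a nonsingular submatrix. Hence
$$\operatorname{ord}_\lambda\det P[I,J]=|I|t-\sum_{I}\alpha_i-\sum_J\beta_j .$$
It follows that
$$\max_r\,(rt-o_r)\ge\frac k{k+1}(nt-\omega)\ge(n-c)t-\omega.\tag{7}$$
Taking $t>\omega$ shows that $\sigma_{n-c}$ is finite. For $t=\sigma_{n-c}$, the maximum in (7) is attained at $r=n-c$. Therefore $o_{n-c}\le\omega$. ∎

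We now prove the theorem in four steps.

**Step 1: $R_A(M)\le\Phi(M)$.** We may assume $M<N$. Expand a minor of $zI-A$ of size $N-M$. Each term is, up to sign, a product of link weights and factors $z-d_v$, taken from distinct rows and columns.

Let $U$ be the set of nodes that supply a factor $z-d_v$. The $N-M-|U|$ links of the term avoid $U$, and they partition $V\setminus U$ into $M$ paths and some cycles. Thus $|V_\lambda\cap U|\ge|V_\lambda|-\Phi_\lambda(M)$. Consequently
$$\operatorname{ord}_\lambda\chi_{N-M}\ge|V_\lambda|-\Phi_\lambda(M).$$
Sum over $\lambda$ and apply Lemma 1. No assumption on the weights or on $F$ was used.

**Step 2: eliminating the free weights.** For the other inequality, assume $M+c<N$, since otherwise $R_A(M+c)=N$. Regard the free weights as indeterminates $\xi$, and compute $\chi=\chi_{N-M-c}$ over $\mathbb R(\xi)$.

The polynomial $\chi$ is a monic factor of $\det(zI-A)$, so it lies in $\mathbb R[\xi][z]$ by Gauss's lemma. In this ring it divides every minor of size at least $N-M-c$. In particular, it divides the nonzero principal minor that omits a node $u$. That minor contains no weight of a link leaving $u$, so neither does $\chi$.

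As $u$ is arbitrary, $\chi\in\mathbb R[z]$. Therefore $\chi$ divides every coefficient, with respect to $\xi$, of every minor of size at least $N-M-c$.

**Step 3: $\Phi(M)\le R_A(M+c)$.** Fix any $\lambda\in\mathbb C$, allowing $V_\lambda=\emptyset$. Take a cover with exactly $M$ paths that attains $\Phi_\lambda(M)$. Its links, together with the diagonal positions of the uncovered nodes, give $N-M$ positions in distinct rows and columns.

Let $H$ be the set of free links in the cover. The other positions form a perfect matching of a square submatrix $P$ of $zI-\Delta-A_F$, of size $N-M-|H|$. The total order of this matching at $\lambda$ is
$$\omega=|V_\lambda|-\Phi_\lambda(M).$$

Nodes not incident with $F$ contribute only $1\times1$ direct summands to $P$. The remaining summand has size at most $N_F$. Apply Lemmas 4 and 5 to it, and then restore the $1\times1$ summands. This gives a minor of $P$ of size at least $N-M-|H|-c$ and order at most $\omega$. If $F$ has no circuit, the graph of $P$ is a forest. Its perfect matching is then unique, so $\det P$ is such a minor with $c=0$.

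Adjoin the rows and columns of $H$ to obtain a minor of $zI-A$ of size at least $N-M-c$. Its coefficient of $\prod_{e\in H}\xi_e$ is, up to sign, the chosen minor of $P$. Step 2 now gives $\operatorname{ord}_\lambda\chi\le\omega$. Summing over $\lambda$ yields
$$\deg\chi\le N-\Phi(M).$$

By Lemma 1, some $B$ over $\mathbb R(\xi)$ with $M+c$ columns has a controllability matrix of rank at least $\Phi(M)$. For almost all real $\xi$, this $B$ is defined and a witnessing minor remains nonzero. This proves (1), and (2) follows.

**Step 4: binary inputs.** Fix such real weights, and put $M'=M+c$. Project onto the $M'$ largest blocks of the rational canonical form. This gives a surjection $\Pi$ with $\Pi A=\bar A\Pi$, where $\bar A$ has size $R_A(M')$ and all its geometric multiplicities are at most $M'$.

For an eigenvalue of $\bar A$, let the rows of $L$ be a basis of its left eigenspace. Build $B$ from independent uniform columns in $\{0,1\}^N$. Suppose that the current row-rank deficiency of $L\Pi B$ is $h\ge1$. The columns that fail to reduce it lie in a subspace of $\mathbb C^N$ of codimension $h$. A vector of that subspace is determined by $N-h$ of its coordinates, so the subspace contains at most $2^{N-h}$ binary vectors (the argument of [22]).

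Each new column therefore multiplies the expectation of $2^h-1$ by at most $1/2$. After $M'+\lceil\log_2N\rceil$ columns, the deficiency is positive with probability less than $1/N$. There are at most $N$ eigenvalues, so some binary $B$ has zero deficiency for all of them.

By the Popov–Belevitch–Hautus test, $(\bar A,\Pi B)$ is controllable. Hence $(A,B)$ controls at least $R_A(M')\ge\Phi(M)$ nodes. ∎
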